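# How Sharp Can Conformal Sensitivity Analysis Be? A Staircase of Limits in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the marginal sensitivity model, a hidden confounder can distort only the part of an outcome that the covariates leave unexplained. The robust conformal procedures of Jin, Ren and Candès do not use this fact, and their paper leaves open whether the resulting sharp bound can be attained. We determine how much of the gap can be closed with $n=d^\gamma$ observations in dimension $d$, for $\gamma<1$.

We consider one-sided counterfactual prediction with a known propensity score and require finite-sample coverage under every distribution. Procedures are compared, as $d\to\infty$, on regular single-index models whose remaining coordinates are standard Gaussian. The best threshold is a step function of $\gamma$. For $\gamma<2/3$, it is the threshold of the existing PAC procedure. For even $k$ and $\frac{k}{k+1}<\gamma<\frac{k+2}{k+3}$, it is given by a moment problem of order $k$. A new distribution-free procedure attains it whenever the index has nonzero conditional mean given the outcome, although the index itself cannot be learned. In the Gaussian linear model, the best threshold exceeds the sharp one by an amount of order $1-\gamma$, and each step multiplies a large $\Gamma$-value by a factor of the order of its logarithm.

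## 1 Introduction

A sensitivity analysis of an individual treatment effect (ITE) asks how much unmeasured confounding would explain the evidence about one unit. Jin, Ren and Candès (2023), henceforth JRC, answer this by building counterfactual prediction sets that remain valid under confounding of strength $\Gamma$. The strength at which the evidence disappears is the unit's *$\Gamma$-value*.

JRC prove that their probably approximately correct (PAC) procedure, their Algorithm 2, is sharp when one knows only pointwise bounds on a likelihood ratio. They also note that the causal problem has more structure, because the covariate shift is identified. In their Section 4.3.2 they compute the sharper worst case and leave open the construction of a procedure that reaches it.

The difference can be large. If the outcome is a function of the covariates, no confounding is possible, yet Algorithm 2 still inflates the tail probability of its score by up to a factor $\Gamma$. To avoid this, one must show from data that the variation in the score is due to the covariates. That is straightforward when the dependence can be learned. We study the case where it cannot, as with a trait driven by many small genetic effects.

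### 1.1 $\Gamma$-values in high dimensions

Suppose the control outcomes follow
$$Y=\rho\,\theta^\top X+\sqrt{1-\rho^2}\,\epsilon,\qquad X\sim N(0,I_d),\quad \epsilon\sim N(0,1),$$
where $0<\rho<1$, the noise is independent of $X$, and $\theta$ is an unknown unit vector. We have $n=d^\gamma$ controls, and a treated unit shows a large outcome $y$. The table gives the largest $\Gamma$-value that can be reported, with probability tending to one, by inverting distribution-free prediction bounds. We let $d\to\infty$ first and then $y\to\infty$, and write $\bar\Phi=1-\Phi$ for the normal tail.

| Sample size | Largest $\Gamma$-value |
|---|---|
| $\gamma<2/3$ | $\Gamma_0=\alpha/\bar\Phi(y)$, the value given by Algorithm 2 of JRC |
| $2/3<\gamma<4/5$ | of order $\Gamma_0\log\Gamma_0$ |
| $4/5<\gamma<6/7$ | of order $\Gamma_0(\log\Gamma_0)^2$ |
| $\frac k{k+1}<\gamma<\frac{k+2}{k+3}$, $k$ even | of order $\Gamma_0(\log\Gamma_0)^{k/2}$ |

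The sharp worst case would give $\Gamma_0^{1/(1-\rho^2)+o(1)}$. Covariates that are useless for prediction can therefore strengthen a sensitivity analysis by an unbounded factor, but for every $\gamma<1$ the result stays far from sharp.

### 1.2 Problem setup

Let $\mathcal D=\{(X_i,Y_i)\}_{i\le n}$ be the control sample, drawn i.i.d. from a law $P$ on $\mathbb R^d\times\mathbb R$. The independent test point $(X_{n+1},Y_{n+1})\sim\tilde P$ consists of the covariates and the counterfactual $Y(0)$ of a treated unit. We take the propensity score to be constant; Remark 1.2 covers other known scores. Fix $\Gamma>1$ and $\alpha\in(0,1)$.

JRC (Section 4.3.2) show that the marginal sensitivity model of Tan (2006) allows exactly the targets in
$$\mathcal P_\Gamma(P)=\Big\{\tilde P:\ \tilde P_X=P_X,\ \ \Gamma^{-1}\le \frac{d\tilde P_{Y|X}}{dP_{Y|X}}\le\Gamma\Big\}.$$
Put $\psi(m)=\min\{\Gamma m,\,1-(1-m)/\Gamma\}$. Every target satisfies $\tilde P(Y>t\mid X)\le\psi(P(Y>t\mid X))$.

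One target gives equality for all $t$. It puts weight $\Gamma$ on the top fraction $\kappa=1/(1+\Gamma)$ of each conditional law and weight $1/\Gamma$ on the rest. We call it *least favorable*. The sharp worst-case miscoverage of $(-\infty,t]$ is thus
$$r_P(t)=\mathbb E\,\psi\big(P(Y>t\mid X)\big).$$
With the score $V(x,y)=y$, Algorithm 2 of JRC controls the larger quantity $\psi(P(Y>t))$.

We will use a dual form of $r_P$. With $\Delta=\Gamma-1/\Gamma$ and $g\in[0,1]$, define
$$\ell_t(g,y)=(1-g)\Gamma\mathbf 1_{y>t}+g\big(1-\Gamma^{-1}\mathbf 1_{y\le t}\big)=\Gamma\mathbf 1_{y>t}-\Delta g\,(\mathbf 1_{y>t}-\kappa).$$
This loss lies in $[0,\Gamma]$. It is nonincreasing in $t$ and nondecreasing in $\Gamma$. Minimizing conditionally on $X$ gives
$$r_P(t)=\min_{0\le g(\cdot)\le1}\mathbb E\,\ell_t(g(X),Y).\tag{1}$$

A *procedure* is an upper prediction bound $\hat U(x)\in[-\infty,\infty]$ computed from $\mathcal D$, possibly with randomization, which we count as part of $\mathcal D$. We consider the two guarantees of JRC. Each must hold for **every** $P$ and every $\tilde P\in\mathcal P_\Gamma(P)$.

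- *Marginal validity:* $\mathbb P(Y_{n+1}>\hat U(X_{n+1}))\le\alpha$.
- *PAC validity:* $\mathbb P(Y_{n+1}>\hat U(X_{n+1})\mid\mathcal D)\le\alpha$ with probability at least $1-\delta$, for a fixed $\delta\in(0,1)$.

A treated unit with outcome $y$ is declared to have a positive ITE at level $\Gamma$ when $y>\hat U(X_{n+1})$.

### 1.3 The limit of valid prediction bounds

For a law $\pi$ of a pair $(S,Y)\in\mathbb R^2$ and a unit vector $\theta$, let $P_{\pi,\theta}$ be the law of $(X,Y)$, where
$$X=\theta S+(I-\theta\theta^\top)G,\qquad G\sim N(0,I_d)\text{ independent of }(S,Y).$$
Its sharp miscoverage is $r_\pi(t)=\mathbb E\,\psi(\pi(Y>t\mid S))$. We call $\pi$ *regular* if it has a Lebesgue density and $S$ is sub-Gaussian. These models serve only to compare procedures, and validity never relies on them.

Let $n=\lfloor d^\gamma\rfloor$ with $0<\gamma<1$. A threshold $t$ is *attainable* if some sequence of valid procedures satisfies
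$$\inf_\theta\ \mathbb P_{\pi,\theta}\big(\hat U(X_{n+1})\le t\big)\to1\qquad(d\to\infty).$$

For even $k\ge0$, let $\mathcal M_k$ be the set of laws $\nu$ of $(S,Y)$ that have the same $Y$-marginal as $\pi$ and satisfy, almost surely,
$$\mathbb E_\nu[S^j\mid Y]=\mathbb E_\pi[S^j\mid Y]\quad(j<k),\qquad \mathbb E_\nu[S^k\mid Y]\le\mathbb E_\pi[S^k\mid Y].$$
Define
$$R_k(t)=\sup_{\nu\in\mathcal M_k}r_\nu(t).$$
Then $R_0\ge R_2\ge\dots\ge r_\pi$. Jensen's inequality gives $R_0(t)=\psi(\pi(Y>t))$, with the supremum reached at constant $S$. This is the bound used by JRC.

**Theorem 1.1.** *Let $\pi$ be regular, and suppose $\mathbb E_\pi[S\mid Y]$ is not almost surely zero. Let $k\ge0$ be even and*
$$\frac k{k+1}<\gamma<\frac{k+2}{k+3}.$$
*Under either notion of validity, $t$ is attainable if $R_k(t)<\alpha$ and is not attainable if $R_k(t)>\alpha$.*

**Remark 1.2.** Suppose the propensity score $e(x)$ is known and bounded away from 0 and 1. Keeping each control with probability proportional to $e/(1-e)$ yields a sample with the covariate law of the treated, as in Park et al. (2022). Thinning with the reciprocal weights reverses this. Each direction costs a constant factor in $n$, so our results carry over with $P$ read as the reweighted law.

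### 1.4 Related work

Conformal inference for counterfactuals is due to Lei and Candès (2021). JRC and Yin et al. (2024) extended it to the marginal sensitivity model. Ai and Ren (2024) separate covariate shift from conditional shift and handle the latter by raising the quantile level. That adjustment does not depend on how much of the score the covariates explain.

Sharp bounds for average effects were obtained by Dorn and Guo (2023). Dorn, Guo and Kallus (2025) and Ji, Lei and Spector (2023) insert a fitted function into a dual formula such as (1). The resulting bound is valid for any fit and sharp for a consistent one. We borrow this duality, but in our regime no fitted function improves on $R_0$ (Remark 2.4).

It is known that signal strength can be estimated before the signal can be learned. Dicker (2014) needs only $n\gg\sqrt d$ in the isotropic Gaussian linear model. The closest work technically is Kong and Valiant (2018). They estimate explained variance under unknown covariance through polynomial statistics, where sample sizes $d^{1-1/k}$ appear, and they prove lower bounds. Their guarantees require assumptions on the covariate law. Our error bounds must hold without any, and this is why only even orders produce steps.

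Barber (2020) and Lee and Barber (2021) study the cost of distribution-free validity in regression. Moment matching for nonsmooth functionals goes back to Lepski, Nemirovski and Spokoiny (1999). Hiding a moment-matched law along a random direction, and repairing moments by a polynomial on an interval, come from Diakonikolas, Kane and Stewart (2017). Damian et al. (2024) use conditional moments of the index given the outcome to describe the computational difficulty of single-index models. Our lower bound places no restriction on computation.

### 1.5 Outline of the paper

- Section 2 gives the negative half of Theorem 1.1.
- Section 3 presents the procedure that gives the positive half.
- Section 4 evaluates the limits in the Gaussian linear model.

All proofs are in the Appendix.

## 2 A lower bound for all valid procedures

### 2.1 What the data cannot reveal

In this section $\theta$ is uniform on the sphere.

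**Lemma 2.1.** *Let $n=\lfloor d^\gamma\rfloor$ with $\gamma<1$, and let $S$ be sub-Gaussian under $\pi_0$ and $\pi_1$.*

*(i) Under $\pi_0$, the joint law of $(\mathcal D,X_{n+1})$ and $\theta^\top X_{n+1}$ is within $o(1)$ in total variation of the product of their laws.*

*(ii) Let $K\ge2$. Suppose $\pi_0$ and $\pi_1$ have the same $Y$-marginal and the same moments $\mathbb E[S^j\mid Y]$ for $j<K$. If $\gamma<K/(K+1)$, the two laws of $(\mathcal D,X_{n+1})$ are within $o(1)$ in total variation.*

A valid procedure must allow for any covariate law, including laws with rare large values of the index. Such values can raise the $k$-th moment and set the $(k+1)$-th freely, while barely changing any probability.

**Lemma 2.2.** *Let $\pi$ be regular and $k$ even. Every $\nu\in\mathcal M_k$ is a limit in total variation of laws with sub-Gaussian $S$ that share with $\pi$ the $Y$-marginal and the moments $\mathbb E[S^j\mid Y]$ for all $j\le k+1$.*

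### 2.2 The lower bound

**Theorem 2.3.** *Let $\pi$ be regular, $k\ge0$ even, and $\gamma<(k+2)/(k+3)$.*

*(a) Every sequence of marginally valid procedures satisfies*
$$\limsup_{d\to\infty}\ \mathbb E_\pi\,r_\nu\big(\hat U(X_{n+1})\big)\le\alpha\qquad\text{for all }\nu\in\mathcal M_k.$$

*(b) If $R_k(t)>\alpha$, then $t$ is not attainable under either notion of validity.*

Part (a) assumes nothing about how $\hat U$ behaves. A bound that varies with $x$, for instance through a trained score, faces the same constraints as a randomized constant threshold.

**Remark 2.4.** Let $\hat g:\mathbb R^d\to[0,1]$ be fitted on $\mathcal D$, and let $(X,Y)$ be a new draw from $P_{\pi,\theta}$. By Lemma 2.1(i), $\hat g(X)$ and $Y$ are asymptotically independent. Hence $\mathbb E\,\ell_t(\hat g(X),Y)\ge R_0(t)-o(1)$ for every $\gamma<1$. To do better than $R_0$, a procedure has to prove that a good $g$ exists without finding it.

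## 3 Robust inference from certified moments

### 3.1 The procedure

Fix a function $a:\mathbb R\to[-1,1]$; the sign function suffices for the linear model. Let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$, with $\tau=\sqrt d\log d$. For any $P$, define
$$s_P(x)=\mathbb E_P\big[a(Y)X^\top x\big]_\tau .$$
Under $P_{\pi,\theta}$ this is essentially a multiple of $\theta^\top x$. Its sample version is dominated by noise, but products of independent sample versions are unbiased for its powers. We use them to confine the joint law of $(s_P(X),Y)$, and then guard against every law that remains.

Fix a sequence $g_1\equiv0,\ g_2\equiv1,\ g_3,\dots$ that is dense, for locally uniform convergence, among continuous functions $\mathbb R\to[0,1]$. For an integer $H\ge2$, let $\mathcal I$ be the partition of $\mathbb R$ into right-closed intervals cut at $2^{-H}\mathbb Z\cap[-H,H]$.

**Algorithm 1 (moment-certified prediction bound).** The inputs are $\mathcal D$, an even $k\ge2$, and $H,\Gamma,\alpha,\delta$.

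1. Form disjoint folds $\mathcal D_0,\dots,\mathcal D_k$ of size $N=\lfloor n/(k+1)\rfloor\ge2$. Write $\mathcal D_0=\{(x_i,y_i)\}_{i\le N}$.

2. Map each $(X,Y)$ in the other folds to the vector $\xi\in\mathbb R^N$ with $\xi_i=[a(Y)X^\top x_i]_\tau$. Let $\hat s^{(l)}$ be its mean over $\mathcal D_l$. Let $\hat c$ be its empirical covariance over $\mathcal D_1$, with divisor $N$.

3. For $1\le j\le k$ and $I\in\mathcal I$, compute
$$\hat\mu_{j,I}=\frac1N\sum_{i}\mathbf 1_{y_i\in I}\ \hat s^{(1)}_i\cdots\hat s^{(j)}_i .$$

4. Compute
$$\hat\omega=\frac{\tau^2}{N^{1+1/k}}+\frac1N\bigg(\max_{i\ne i'}|\hat c_{ii'}|+3\tau^2\sqrt{\frac{2\log(6N^2/\delta)}N}\bigg),\qquad \hat\varepsilon=\sqrt{3k^22^k|\mathcal I|\,\hat\omega/\delta}.$$

5. Let $\hat{\mathcal N}$ be the set of laws $\nu$ of $(S,Y)$ whose $Y$-marginal is the empirical law of the $y_i$. If $\hat\omega\le1$, keep only those with $\mathbb E_\nu S^k<\infty$ and
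$$\big|\mathbb E_\nu[S^j\mathbf 1_{Y\in I}]-\hat\mu_{j,I}\big|\le\hat\varepsilon\,(1+\mathbb E_\nu S^k)\quad\text{for all }j,I.\tag{2}$$

6. Output $\hat U=\inf\{t:\hat R(t)\le\alpha\}$, where
$$\hat R(t)=\sup_{\nu\in\hat{\mathcal N}}\ \min_{l\le H}\ \mathbb E_\nu\,\ell_t(g_l(S),Y)+\Gamma\sqrt{\frac{\log(3H/\delta)}{2N}}.$$

We use the conventions $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The supremum in Step 6 is a linear program in $\nu$. The output is nondecreasing in $\Gamma$, so it defines a $\Gamma$-value as in JRC. Because $g_1$ and $g_2$ are included, the first term of $\hat R(t)$ never exceeds $\psi$ of the empirical tail probability.

### 3.2 Theoretical guarantee

**Theorem 3.1.** *For every $P$ on $\mathbb R^d\times\mathbb R$ and all admissible inputs, Algorithm 1 satisfies*
$$\mathbb P\Big(\sup_{\tilde P\in\mathcal P_\Gamma(P)}\tilde P(Y>\hat U)\le\alpha\Big)\ge1-\delta .$$

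No moment or model assumption is needed. Running the algorithm at level $\alpha-\delta$ also gives marginal validity.

### 3.3 Sharpness

**Theorem 3.2.** *Let $\pi$ be regular with $\beta=\mathbb E_\pi[Sa(Y)]\ne0$. Let $k\ge2$ be even and $\gamma>k/(k+1)$. Take $\delta=1/\log d$ and $H=\lceil\log\log d\rceil$. Then, for each $t$,*
$$\hat R(t)\le R_k(t)+o_P(1)$$
*under $P_{\pi,\theta}$, uniformly in $\theta$.*

These results prove Theorem 1.1. For $k\ge2$, take $a(y)=\operatorname{sign}\mathbb E_\pi[S\mid Y=y]$ and run Algorithm 1 at level $\alpha-1/\log d$. For $k=0$, run Algorithm 2 of JRC with Hoeffding's bound, at the same level and with $\delta=1/\log d$. The converse is Theorem 2.3(b).

## 4 Sensitivity analysis in the Gaussian linear model

Let $\pi$ be the standard bivariate normal law with correlation $\rho\in(0,1)$, and put $\sigma^2=1-\rho^2$.

The slopes of $\psi$ lie in $[1/\Gamma,\Gamma]$. So for $t<t'$, each of $R_k$ and $r_\pi$ decreases from $t$ to $t'$ by an amount between $\Gamma^{-1}$ and $\Gamma$ times $\Phi(t')-\Phi(t)$. There are therefore unique $t_k$ and $t_\infty$ with $R_k(t_k)=r_\pi(t_\infty)=\alpha$. In the range of Theorem 1.1, $t_k$ is the infimum of the attainable thresholds.

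**Theorem 4.1.** *There are constants $c,C>0$, depending only on $(\rho,\Gamma,\alpha)$, such that*
$$\frac c{k+1}\le t_k-t_\infty\le\frac C{k+1}\qquad\text{for all even }k\ge0.$$

In that range $\frac1{k+3}<1-\gamma<\frac1{k+1}$, so the unavoidable excess has order $1-\gamma$. Reaching the sharp threshold takes $d^{1-o(1)}$ observations. An analyst who trusts the linear model could estimate $\rho$, and hence $t_\infty$, from $n\gg\sqrt d$ observations. The difference is the cost of distribution-free validity.

Now fix a treated outcome $y$ and let $\Gamma$ vary. Define $\Gamma_k(y)=\sup\{\Gamma:R_k(y)\le\alpha\}$, and define $\Gamma_\infty(y)$ in the same way from $r_\pi$.

**Theorem 4.2.** *For each even $k\ge0$ there are $c_k,C_k>0$, depending also on $(\rho,\alpha)$, such that for all large $y$,*
$$R_k(y)<\alpha\ \text{ if }\ \Gamma\le\frac{c_k\,y^k}{\bar\Phi(y)},\qquad R_k(y)>\alpha\ \text{ if }\ \Gamma\ge\frac{C_k\,y^k}{\bar\Phi(y)}.$$
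*Moreover, $\log\Gamma_\infty(y)\sim y^2/(2\sigma^2)$ as $y\to\infty$.*

Thus $\Gamma_k(y)\asymp y^k\,\Gamma_0(y)$. Since $y^2\sim2\log\Gamma_0(y)$, this gives the table in Section 1.1. It also shows that each step is a strict improvement once $y$ is large.

## 5 Discussion

In the models considered here, the PAC procedure of JRC has the best possible threshold for $\gamma<2/3$. Beyond that point, improvements come from certifying moments of an index that cannot be estimated.

Our optimality results are asymptotic and exclude the boundary exponents $2/3,4/5,\dots$. They concern upper prediction bounds computed from the control sample, and do not cover procedures that also use other treated units' outcomes. The constants in Algorithm 1 were chosen for a short proof, and we make no claim about its performance at moderate $d$. The boundary exponents and the case of an estimated propensity score remain open.

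## Appendix: Technical proofs

A quantity is *negligible* if it is $O(d^{-C})$ for every $C$.

### A.1 Proof of Lemma 2.1

Both claims survive discarding data, so we may assume $\gamma\ge1/2$. Put
$$\lambda=\log d,\qquad \eta=d^{\gamma-1}\ge d^{-1/2},\qquad T=\eta^{-1/2}\lambda^{-3}.$$
Let $\pi_u=(1-u)\pi_0+u\pi_1$. For $2\le m\le3d^\gamma$, take i.i.d. units $O_i=(S_i,Y_i,G_i)$, $i\le m$, with $(S_i,Y_i)\sim\pi_u$ and independent $G_i\sim N(0,I_{d-1})$. Set $X_i=(S_i,G_i)$, and let $\mathbf W$ be the Gram matrix of the $X_i$.

The model with uniform $\theta$ is obtained by applying one independent Haar rotation to all the $X_i$. The conditional law of the rotated vectors depends only on $\mathbf W$. We may therefore take $\theta=e_1$ and regard the data as $\mathbf W$ together with the outcomes. All bounds below are uniform in $m$ and $u$.

**Step 1: the likelihood of one index.** Let $\mathcal F=\sigma(\mathbf W,(S_l,Y_l)_{l\ge2})$. Let $\Pi$ be the projection onto $E=\operatorname{span}(X_2,\dots,X_m)$, and put
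$$q=|\Pi e_1|^2=S_{-1}^\top\mathbf W_{-1}^{-1}S_{-1}.$$
Here the subscript $-1$ deletes unit 1. Almost surely $q<1$.

Choose an orthonormal basis of $E$ whose first vector is $v=\Pi e_1/\sqrt q$, or $X_2/|X_2|$ if $q=0$. Its coefficients in terms of $X_2,\dots,X_m$ can be taken to be functions of $(\mathbf W_{-1},S_{-1})$. Given these, the first row of $\mathbf W$ is equivalent to the coordinates of $\Pi X_1$ together with $V=|X_1-\Pi X_1|^2$. The basis vectors other than $v$ are orthogonal to $e_1$, so their coordinates are independent noise. Only $U=v^\top X_1$ and $V$ carry information about unit 1.

Given the other units and $S_1=s$, we have
$$U=\sqrt q\,s+\sqrt{1-q}\,Z,\qquad V=w^2+\chi^2_p,\qquad w=\frac{s-\sqrt q\,U}{\sqrt{1-q}},$$
where $p=d-m$, and $Z\sim N(0,1)$ is independent of the chi-square variable. Also $Z^2=U^2+w^2-s^2$. The density of $(U,V)$ is thus proportional to $e^{-(U^2+V)/2}e^{s^2/2}(V-w^2)_+^{p/2-1}$. Hence the law of $(S_1,Y_1)$ given $\mathcal F$ is proportional to $\Lambda(s)\,\pi_u(ds,dy)$, where
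$$\Lambda(s)=e^{s^2/2}\Big(1-\frac{(s-\sqrt q\,U)^2}{(1-q)V}\Big)_+^{p/2-1}.$$

Consider the $\mathcal F$-measurable event
$$\mathcal E=\{q\le6\eta\lambda^2,\ \ |U|\le\lambda,\ \ |V-p|\le\lambda\sqrt d\}.$$
Its complement has negligible probability. For $U$ and $V$ this follows from sub-Gaussian and chi-square tails. For $q$, recall that an $a\times b$ standard Gaussian matrix with $a\le b$ has smallest singular value at least $\sqrt b-\sqrt a-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). So, outside a negligible event, $\mathbf W_{-1}\succeq(d/2)I$ and all $|S_l|\le\lambda$.

On $\mathcal E$ we have $(p-2)/((1-q)V)=1+O(\eta\lambda^2)$. The function $\Lambda$ extends analytically from $[-T,T]$ to the complex disc $|s|\le T$. Expanding the logarithm there gives
$$\log\Lambda(s)=\frac{s^2-(s-\sqrt q\,U)^2}2+O\Big(\eta\lambda^2T^2+\frac{T^4}d\Big)=O(1/\lambda).\tag{3}$$

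**Step 2: proof of (i).** Take $u=0$ and $m=n+1$, and let unit 1 be the test unit. By (3), on $\mathcal E$ the posterior and prior laws of $S_1$, each conditioned on $[-\lambda,\lambda]$, differ by $O(1/\lambda)$ in total variation. The prior mass outside this interval, which is also the expected posterior mass there, is negligible. So the expected distance between posterior and prior tends to zero, which proves (i).

**Step 3: interpolation.** Write $n'=n+1$. Let $A$ be an event determined by the Gram matrix and outcomes of the first $n'$ units, and let $Q_u(A)$ be its probability under $\pi_u$. Changing $u$ by $1/d$ changes $Q_u(A)$ by at most $n'/d=o(1)$. It therefore suffices to bound the derivative for $u\in[1/d,1-1/d]$.

In this range $h=d(\pi_1-\pi_0)/d\pi_u$ has mean zero and $|h|\le d$. Write $h_i=h(S_i,Y_i)$. For any $m\ge n'$,
$$\frac{d}{du}Q_u(A)=\mathbb E\Big[\mathbf 1_A\sum_{i\le m}h_i\Big]=\mathbb E\Big[\mathbf 1_A\sum_{i\le m}b_i\Big],\qquad b_i=\mathbb E[h_i\mid\mathbf W,Y_1,\dots,Y_m,S_{-i}].$$
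Put $J_m=\mathbb E\,b_i^2$. This is nondecreasing in $m$.

We claim that $\mathbb E[b_i\mid O_{-i}]=0$. By rotation invariance of $G_i$, the law of $(\mathbf W,S,Y)$ given $O_{-i}$ depends only on $(\mathbf W_{-i},S_{-i},Y_{-i})$. So $\mathbb E[b_i\mid O_{-i}]=\mathbb E[h_i\mid\mathbf W_{-i},S_{-i},Y_{-i}]$, which is zero by independence.

For $j\ne i$, let $b_{ij}$ be $b_i$ computed with unit $j$ deleted. It does not depend on $O_j$, and $\mathbb E[b_{ij}\mid O_{-i}]=0$ by the same argument. Therefore $\mathbb E\,b_ib_{ji}=\mathbb E\,b_{ij}b_j=\mathbb E\,b_{ij}b_{ji}=0$. Moreover, $b_{ij}$ and $b_i$ are conditional expectations of $h_i$ given nested $\sigma$-fields. By Cauchy–Schwarz,
$$\mathbb E\,b_ib_j=\mathbb E(b_i-b_{ij})(b_j-b_{ji})\le\mathbb E(b_i-b_{ij})^2=J_m-J_{m-1}.$$
The squared derivative is thus at most $mJ_m+m^2(J_m-J_{m-1})$. Averaging over $n'<m\le2n'$ and telescoping gives
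$$\Big|\frac d{du}Q_u(A)\Big|^2\le6n'J_{2n'}.\tag{4}$$

**Step 4: proof of (ii).** The part of $b_1$ that comes from $h_1\mathbf 1_{|S_1|>\lambda}$ has negligible $L^2$ norm. Writing $\pi_{u,y}$ for the law of $S$ given $Y=y$, the remaining part is
$$\frac{\int_{-\lambda}^{\lambda}\Lambda\,d(\pi_{1,y}-\pi_{0,y})}{\int\Lambda\,d\pi_{u,y}}\quad\text{at }y=Y_1 .$$
It is bounded by $d$, so negligible events may be ignored. We may then assume that $\mathcal E$ holds and, by Markov's inequality, that $\int_{|s|>\lambda}|s|^K\,d(\pi_{0,y}+\pi_{1,y})\le d^{-K}$.

By (3), the denominator is at least $1/4$ and $|\Lambda|\le2$ on the disc, for large $d$. Cauchy's estimates show that on $[-\lambda,\lambda]$ the function $\Lambda$ is within $4(\lambda/T)^K$ of a polynomial of degree less than $K$ with coefficients bounded by 2. That polynomial integrates to zero against $\pi_{1,y}-\pi_{0,y}$ over $\mathbb R$, and hence to $O(d^{-K})$ over $[-\lambda,\lambda]$.

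It follows that $J_m=O((\lambda/T)^{2K})=O(\eta^K\lambda^{8K})$. The right side of (4) is $O(d^{\gamma-K(1-\gamma)}\lambda^{8K})$, which tends to zero when $\gamma<K/(K+1)$. ∎

### A.2 Proof of Lemma 2.2

We first record how to repair moments. For a law $\mu$ on $\mathbb R$, let $M_L(\mu)$ be the matrix with entries $\int_{-L}^Ls^{i+j}d\mu$, $0\le i,j\le k+1$. Suppose it is positive definite. For $v\in\mathbb R^{k+2}$, the polynomial $p_v$ with coefficient vector $M_L(\mu)^{-1}v$ satisfies
$$\int_{-L}^Ls^jp_v\,d\mu=v_j\quad(0\le j\le k+1),\qquad \sup_{[-L,L]}|p_v|\le C|v|.\tag{5}$$
The constant depends only on $k$, $L$ and a lower bound on the smallest eigenvalue.

Let $\pi_y$ and $\nu_y$ be the conditional laws of $S$, and let $m_j=m_j(y)$ be the moments of $\pi_y$. Since $\pi_y$ has a density, the sets
$$\mathcal Y_L=\Big\{y:\ M_L(\pi_y)\succeq I/L,\ \ \int(1+|s|)^{k+1}d\pi_y\le L\Big\}$$
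increase to a set of probability one. Fix $\epsilon\in(0,1)$, and choose $L$ with $\pi(Y\in\mathcal Y_L)\ge1-\epsilon$. For $y\notin\mathcal Y_L$, put $\nu'_y=\pi_y$.

For $y\in\mathcal Y_L$ and $B\ge1$, let $a_j=\int_{-B}^Bs^jd\nu_y$. The constraints defining $\mathcal M_k$ give
$$|a_j-m_j|\le L/B\ \ (j<k),\qquad 0\le a_k\le m_k\le L,\qquad |a_{k+1}-m_{k+1}|\le2BL.$$
Set $D=2LB^2$ and
$$w_\pm=\frac1{2D^k}\Big(m_k-a_k+\frac1B\pm\frac{m_{k+1}-a_{k+1}}D\Big)\ge0.$$
Consider the measure $\zeta_y=\nu_y|_{[-B,B]}+w_+\delta_D+w_-\delta_{-D}$. Its moment of order $k+1$ is $m_{k+1}$, and its moment of order $k$ is $m_k+1/B$. Its lower moments are $m_j+O(1/B)$, uniformly on $\mathcal Y_L$.

Apply (5) with $\mu=\pi_y$ and $v_j=(1-\epsilon)(m_j-\int s^jd\zeta_y)$, and define
$$\nu'_y=(1-\epsilon)\zeta_y+\big(\epsilon+p_v\mathbf 1_{[-L,L]}\big)\pi_y .$$
For large $B$ this measure is nonnegative for every $y\in\mathcal Y_L$. It depends measurably on $y$, and its moments of orders $0,\dots,k+1$ are exactly the $m_j$.

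Outside a bounded set we have $\nu'_y\le\pi_y$, so $S$ is sub-Gaussian under the resulting law $\nu'$. Finally, $\nu'\ge(1-\epsilon)\nu$ on $[-B,B]\times\mathcal Y_L$. The distance from $\nu'$ to $\nu$ is therefore at most $2\epsilon+\nu(|S|>B)$, which can be made arbitrarily small. ∎

### A.3 Proof of Theorem 2.3

By (1), $\sup_t|r_\nu(t)-r_{\nu'}(t)|\le\Gamma\,\mathrm{TV}(\nu,\nu')$. So we may assume that $\nu$ is one of the approximating laws of Lemma 2.2. By Lemma 2.1(ii) with $K=k+2$, the laws of $\hat U(X_{n+1})$ under $\pi$ and $\nu$ are then within $o(1)$ in total variation.

(a) Apply marginal validity to $P_{\nu,\theta}$ and its least favorable target, and average over $\theta$. With $m_t(s)=\nu(Y>t\mid S=s)$, this gives
$$\alpha\ge\mathbb E_\nu\,\psi\big(m_{\hat U(X_{n+1})}(\theta^\top X_{n+1})\big)=\mathbb E_\nu\,r_\nu\big(\hat U(X_{n+1})\big)+o(1).$$
The equality is Lemma 2.1(i). Replacing $\mathbb E_\nu$ by $\mathbb E_\pi$ costs another $o(1)$.

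(b) Choose $\nu$ with $r_\nu(t)>\alpha$, and suppose $t$ is attainable. Then $\mathbb P_{\nu,\theta}(\hat U(X_{n+1})>t)\to0$ on average over $\theta$, and hence along some sequence $\theta_d$. Under the least favorable target for $P_{\nu,\theta_d}$,
$$\mathbb P\big(Y_{n+1}>\hat U(X_{n+1})\mid\mathcal D\big)\ge r_\nu(t)-\mathbb P\big(\hat U(X_{n+1})>t\mid\mathcal D\big)=r_\nu(t)-o_P(1).$$
This contradicts both notions of validity. ∎

### A.4 Proof of Theorem 3.1

Let $s_i=s_P(x_i)$, and let $\nu_0$ be the empirical law of the pairs $(s_i,y_i)$.

**Step 1: $\nu_0\in\hat{\mathcal N}$ with probability at least $1-2\delta/3$.** Condition on $\mathcal D_0$. The vectors $\xi$ are i.i.d. with mean $s$. Let $c$ be their covariance, and put
$$A=(\mathbb E_{\nu_0}S^k)^{1/k},\qquad\omega_1=\frac{\tau^2}{N^{1+1/k}},\qquad\omega_2=\frac1N\max_{i\ne i'}|c_{ii'}|,\qquad\omega=\omega_1+\omega_2 .$$
By independence of the folds, $\hat\mu_{j,I}$ has mean $\mathbb E_{\nu_0}[S^j\mathbf 1_{Y\in I}]$ and variance
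$$\sum_{l=1}^j\binom jl\frac1{N^2}\sum_{i,i':\,y_i,y_{i'}\in I}(s_is_{i'})^{j-l}\Big(\frac{c_{ii'}}N\Big)^l .$$

Fix $l$ and consider the normalized inner sum. By Jensen's inequality, the terms with $i\ne i'$ contribute at most $\omega_2^lA^{2(j-l)}$. For the diagonal terms, use $c_{ii}\le\tau^2$ and $|s_i|\le N^{1/k}A$. They contribute at most
$$\Big(\frac{\tau^2}N\Big)^l\,\frac{(N^{1/k}A)^{j-l}\cdot NA^{j-l}}{N^2}\le\omega_1^lA^{2(j-l)},$$
since $j\le k$. Summing over $l$, we obtain for $\omega\le1$
$$\operatorname{Var}(\hat\mu_{j,I})\le(A^2+\omega)^j-A^{2j}\le k2^k\omega\,(1+A^k)^2 .$$

By Chebyshev's inequality, with probability at least $1-\delta/3$ all $k|\mathcal I|$ statistics are within $\sqrt{3k|\mathcal I|/\delta}$ standard deviations of their means.

Next let $x=\sqrt{2\log(6N^2/\delta)/N}$. By Hoeffding's inequality, with probability at least $1-\delta/3$ the averages over $\mathcal D_1$ of all $\xi_i$ and all $\xi_i\xi_{i'}$, $i\ne i'$, are within $\tau x$ and $\tau^2x$ of their means. Then $|\hat c_{ii'}-c_{ii'}|\le3\tau^2x$, so $\omega\le\hat\omega$.

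On both events, either $\hat\omega>1$ and no constraint is imposed, or $\nu_0$ satisfies (2).

**Step 2: a bound at fixed $t$.** The functions $g_l\circ s_P$ do not depend on the data. By (1) and Hoeffding's inequality, with probability at least $1-\delta/3$,
$$r_P(t)\le\min_{l\le H}\mathbb E_{\nu_0}\ell_t(g_l(S),Y)+\Gamma\sqrt{\frac{\log(3H/\delta)}{2N}}.$$
Together with Step 1, this gives $\mathbb P(\hat R(t)<r_P(t))\le\delta$.

**Step 3: inversion.** We argue as in Bates et al. (2021) and JRC. The function $r_P$ is nonincreasing and right-continuous, so $t^*=\inf\{t:r_P(t)\le\alpha\}$ satisfies $r_P(t^*)\le\alpha$. Since $\hat R$ is nonincreasing, for $t<t^*$ we have
$$\mathbb P(\hat U<t)\le\mathbb P(\hat R(t)\le\alpha)\le\delta.$$
Letting $t\uparrow t^*$ gives $\mathbb P(\hat U\ge t^*)\ge1-\delta$. ∎

### A.5 Proof of Theorem 3.2

The algorithm uses covariates only through inner products, so the law of $\hat R(t)$ does not depend on $\theta$.

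**Step 1: the tolerance vanishes.** With probability tending to one, for all $i\neq i'$,
$$|x_i|^2\le2d,\qquad|\theta^\top x_i|\le\log d,\qquad|x_i^\top x_{i'}|\le\sqrt d\log d .$$
For such $x_i$, the variable $X^\top x_i$ is sub-Gaussian at scale $O(\sqrt d)$. Clipping therefore has a negligible effect on first and second moments.

Without clipping, $a(Y)X$ has mean $\beta\theta$ and covariance $\mathbb E[a(Y)^2]I+C\theta\theta^\top$ for a constant $C$. Hence $s_i-\beta\theta^\top x_i$ is uniformly negligible, and $\max_{i\neq i'}|c_{ii'}|=O(\sqrt d\log d)$. On the events of A.4, whose probability also tends to one,
$$\hat\omega\le d^{o(1)}\big(dN^{-1-1/k}+d^{1/2}N^{-1}+dN^{-3/2}\big).$$
Each term is a negative power of $d$, because $\gamma>k/(k+1)\ge2/3$. Since $|\mathcal I|/\delta=d^{o(1)}$, we get $|\mathcal I|\hat\varepsilon\to0$ in probability.

By the law of large numbers, for $0\le j\le k$ and each fixed interval $I$,
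$$\mathbb E_{\nu_0}[S^j\mathbf 1_{Y\in I}]\to\beta^j\,\mathbb E_\pi[S^j\mathbf 1_{Y\in I}]\quad\text{in probability}.\tag{6}$$

**Step 2: passing to the limit.** Any subsequence has a further subsequence along which, almost surely, $|\mathcal I|\hat\varepsilon\to0$, $\nu_0\in\hat{\mathcal N}$ eventually, and (6) holds for $I=\mathbb R$ and all dyadic intervals. Fix such a realization. Choose $\nu_d\in\hat{\mathcal N}$ within $1/d$ of the supremum defining $\hat R(t)$. By (2),
$$\sum_{I\in\mathcal I}\big|\mathbb E_{\nu_d}[S^j\mathbf 1_{Y\in I}]-\mathbb E_{\nu_0}[S^j\mathbf 1_{Y\in I}]\big|\le|\mathcal I|\hat\varepsilon\,\big(2+\mathbb E_{\nu_d}S^k+\mathbb E_{\nu_0}S^k\big).$$
Taking $j=k$ shows that $\mathbb E_{\nu_d}S^k$ is bounded. So the right side tends to zero, and $\nu_d$ has the limits in (6) on dyadic intervals.

The sequence $\nu_d$ is tight. Let $\nu$ be any weak limit point. Its $Y$-marginal is that of $\pi$, which has no atoms. For $j<k$, uniform integrability gives $\mathbb E_\nu[S^j\mathbf 1_{Y\in I}]=\beta^j\mathbb E_\pi[S^j\mathbf 1_{Y\in I}]$. For $j=k$, Fatou's lemma gives the same relation with $\le$. These relations extend from dyadic intervals to Borel sets, so the law of $(S/\beta,Y)$ under $\nu$ belongs to $\mathcal M_k$.

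Each function $\ell_t(g_l(s),y)$ is bounded and $\nu$-almost everywhere continuous. Along a subsequence converging to $\nu$,
$$\limsup\hat R(t)\le\inf_l\mathbb E_\nu\,\ell_t(g_l(S),Y)=r_\nu(t)\le R_k(t).$$
The equality follows from (1) and the density of the $g_l$. The last step uses that rescaling $S$ does not change $r_\nu$. ∎

### A.6 Proof of Theorem 4.1

Write $S=\rho Y+\sigma W$. Under $\pi$, $W$ is standard normal and independent of $Y$. Under $\nu\in\mathcal M_k$, the moments of $W$ given $Y$ are the normal ones below order $k$, and at most the normal one at order $k$.

Fix $t$ and let $m(s)=\bar\Phi((t-\rho s)/\sigma)$. This function has a positive, bounded derivative and equals $\kappa$ at one point $s^*$.

We show that $R_k(t)-r_\pi(t)\asymp1/k$ for even $k\ge2$. The theorem then follows by taking $t=t_\infty$ and using the slope bounds of Section 4 together with $t_\infty\le t_k\le t_0$. The case $k=0$ follows from $t_0\ge t_2$.

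**Upper bound.** Let $Z$ have the Jackson density, proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $T^2=k/(4e)$ and $g(s)=\mathbb P(s^*+Z/T<s)$. Fourier inversion gives $\|g^{(k)}\|_\infty\le T^k$.

Expand $g(\rho Y+\sigma W)$ in $W$ to degree $k-1$. For $\nu\in\mathcal M_k$, the polynomial part has the same conditional mean under $\nu$ and $\pi$. Under either law, the remainder has conditional absolute mean at most
$$\frac{T^k\,\mathbb E_\pi W^k}{k!}=\frac{(T^2/2)^{k/2}}{(k/2)!}\le\Big(\frac{eT^2}k\Big)^{k/2}=2^{-k}.$$
By (1), $r_\nu(t)\le\mathbb E_\pi\ell_t(g(S),Y)+\Delta2^{1-k}$. Finally,
$$\mathbb E_\pi\ell_t(g(S),Y)-r_\pi(t)=\Delta\,\mathbb E_\pi\big[(\mathbf 1_{S>s^*}-g(S))(m(S)-\kappa)\big]\le C\int|x|\,\mathbb P(|Z|>T|x|)\,dx,$$
and the last expression equals $C\,\mathbb EZ^2/T^2=O(1/k)$.

**Lower bound.** Define
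$$p(z)=e^{-z^2}\sum_{j=k+1}^{2k}\frac{z^{2j}}{j!},\qquad f(x)=\int_{\mathbb R}\frac{\sin(zx)}z\,p(z)\,dz=\int_{\mathbb R}e^{izx}\,\frac{p(z)}{iz}\,dz .$$
This Schwartz function has three properties.

- Its Fourier transform vanishes to order $2k+1$ at zero. So $f$ is orthogonal to all polynomials of degree at most $k$.

- By the Riemann–Lebesgue lemma, $\int_0^\infty f=\int p(z)z^{-2}dz$. The $j$-th term has order $j^{-3/2}$ by Stirling's formula, so $\int_0^\infty f\ge c/\sqrt k$.

- We have $|f(x)|\le5e^{-x^2/8}$. To see this, move the contour to $\operatorname{Im}z=x/4$, where $|e^{izx}|=e^{-x^2/4}$ and $|p(z)|\le e^{x^2/8}p(|z|)$. For $b>0$, $p(b)$ is the probability that a Poisson variable with mean $b^2$ lies in $(k,2k]$. Hence $p(b)\le\min(1,b^2/k)$ and $b^2p(b)\le3k$, so $p(b)/b\le\min(k^{-1/2},3k/b^3)$. This bound is nonincreasing in $b$, so its integral along the contour is at most 5.

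Let $\pi(s,y)$ denote the density of $\pi$, and let $\varphi$ be the standard normal density. Choose $L$, independently of $k$, so that $e^{-L^2(s-s^*)^2/8}$ is at most a constant multiple of both $\varphi(s)$ and $\min_{|y-t|\le1}\pi(s,y)$. For all $\epsilon>0$ below a constant independent of $k$,
$$\nu(s,y)=\pi(s,y)-\epsilon f\big(L(s-s^*)\big)\big(\mathbf 1_{t<y\le t+1}-\mathbf 1_{t-1<y\le t}\big)$$
is a density in $\mathcal M_k$ with $S$-marginal $\varphi$. Its conditional tail is $m_\nu(s)=m(s)-\epsilon f(L(s-s^*))/\varphi(s)$, and $|m_\nu-m|\le C\epsilon$.

The functions $(m_\nu-\kappa)_+$ and $(m_\nu-\kappa)\mathbf 1_{s>s^*}$ differ by at most $C\epsilon$, and only where $|m-\kappa|\le C\epsilon$. That set has probability $O(\epsilon)$. Since $\psi(m)=\Gamma m-\Delta(m-\kappa)_+$ and $\mathbb E\,m_\nu(S)=\mathbb E\,m(S)$,
$$r_\nu(t)-r_\pi(t)\ge\frac{\Delta\epsilon}L\int_0^\infty f-C'\epsilon^2\ge\frac{c'\epsilon}{\sqrt k}-C'\epsilon^2 .$$
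Taking $\epsilon$ to be a small multiple of $k^{-1/2}$ gives a lower bound of order $1/k$. ∎

### A.7 Proof of Theorem 4.2

For $k=0$, the first two claims follow from $R_0(y)=\psi(\bar\Phi(y))$. Let $k\ge2$, and define $W$ as in A.6.

**Small $\Gamma$.** Every $\nu\in\mathcal M_k$ has $\mathbb E_\nu S^2\le1$. Take $g=\mathbf 1_{s>b}$ in (1), with $b=\sqrt{2/\alpha}$. If $Y>y$ and $S\le b$, then $|W|\ge(\rho y-b)/\sigma$. For $y>b/\rho$, Markov's inequality, applied conditionally on $Y$ in the second term, gives
$$r_\nu(y)\le\nu(S>b)+\Gamma\,\nu(Y>y,\,S\le b)\le\frac\alpha2+\Gamma\,\bar\Phi(y)\,\frac{\sigma^k\,\mathbb E_\pi W^k}{(\rho y-b)^k}.$$
This is at most $3\alpha/4$ when $y$ is large and $\Gamma\le c_ky^k/\bar\Phi(y)$ with $c_k$ small.

**Large $\Gamma$.** Let $Z\sim N(0,1)$. For $y'\in(y,y+1]$, let $\mu_{y'}$ be the law of $(Z-\rho y')/\sigma$. Its moments up to order $k$ are $O(y^k)$. Put $\epsilon=cy^{-k}$. Apply (5) to the standard normal law with $L=1$, taking $v_j=-\epsilon\int w^jd\mu_{y'}$ for $j\le k$ and $v_{k+1}=0$. If $c$ is small, then
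$$(1+p_v\mathbf 1_{[-1,1]})\,N(0,1)+\epsilon\,\mu_{y'}$$
is a probability law with the normal moments up to order $k$.

Use it as the law of $W$ given $Y=y'$, and leave $\pi$ unchanged for $Y\notin(y,y+1]$. This defines $\nu\in\mathcal M_k$. Given $Y\in(y,y+1]$, an event of probability at least $\bar\Phi(y)/2$, the law of $S$ dominates $\epsilon N(0,1)$. So for every $g$,
$$\mathbb E_\nu\ell_y(g(S),Y)\ge\frac{\Gamma\epsilon\,\bar\Phi(y)}2\,\mathbb E[1-g(Z)]+\Big(1-\frac1\Gamma\Big)\big(\mathbb E\,g(Z)-\bar\Phi(y)\big).$$
If $\Gamma\ge2/(\epsilon\bar\Phi(y))$, the right side is at least $1-1/\Gamma-\bar\Phi(y)$. This exceeds $\alpha$ for large $y$, and (1) gives $R_k(y)>\alpha$.

**The sharp value.** We have $(1-1/\Gamma)\min(\Gamma m,1)\le\psi(m)\le\min(\Gamma m,1)$. For each fixed $s$, $\log\bar\Phi((y-\rho s)/\sigma)\sim-y^2/(2\sigma^2)$. Take $\Gamma=e^{cy^2}$ with $c>0$. By dominated convergence, $r_\pi(y)\to0$ if $c<1/(2\sigma^2)$, and $r_\pi(y)\to1$ if $c>1/(2\sigma^2)$. Since $r_\pi(y)$ is nondecreasing in $\Gamma$, the last claim follows. ∎
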